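# THE FINITE HORIZON MARKOV DECISION PROBLEM IS P-COMPLETE WITH TWO STATES

Claude

*Autonomous unpublished manuscript*

We study how small a Markov decision process can be while the exact computation of its optimal cost remains complete for P. We show that the finite horizon problem is P-complete for nonstationary processes with two states and two decisions, even if all numbers are written in unary. It is also P-complete for stationary processes with two states (with many decisions, binary data, and a unary horizon). If the probabilities are restricted to 0, 1/2, 1 and the costs to 0, 1, the nonstationary problem is P-complete with three states, but in NC with two. With these same numbers, the finite horizon, discounted, and average cost problems are all P-complete for stationary processes on planar graphs of treewidth at most three. Finally, we consider stationary processes that are deterministic except for one fair coin. Their finite horizon problem is P-complete for a unary horizon, and recognizing an optimal first decision is EXPTIME-complete for a binary horizon.

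## 1. Introduction.

A proof that a problem is P-complete is the standard evidence that it has no highly parallel algorithm. Such evidence applies only to classes of instances rich enough to contain those produced by the reduction. Many P-complete problems become easy when the instance is long and narrow. For example, Boolean circuits of bounded treewidth can be evaluated in logarithmic space [EJT].

Papadimitriou and Tsitsiklis [PT, Theorem 1] proved that the Markov decision problem is P-complete under the finite horizon, discounted, and average cost criteria. They also showed that its deterministic case is in NC. Their reduction uses one state for each gate of a circuit, and one random transition for each **and** gate. It therefore says nothing about a system with few states that is controlled over many stages. There one might expect to solve the two halves of the time interval independently and then combine the answers. Is dynamic programming inherently sequential *in time*, even when the state space is as small as possible?

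The closest earlier results that we know of are the following. Allender, Krebs and McKenzie [AKM] proved that evaluating $(\min,+)$ circuits of a sufficiently large constant width is P-complete. Balaji, Kiefer, Novotný, Pérez and Shirmohammadi [BKN] translated circuits of this kind into Markov decision processes. They proved that recognizing an optimal first decision is EXPTIME-complete when the horizon is written in binary. Together these techniques give P-hardness of finding optimal decisions for nonstationary processes with *some* constant number of states, but they do not determine that number. Moreover, they simulate subtraction by letting all values drift by a common offset that depends on the computation. The answer is thus carried by differences of values, and not by a comparison of the optimal cost with a given bound. In other directions, hardness of approximation for unrestricted processes was shown in [LGM], and sequential algorithms for qualitative problems on processes of small treewidth were given in [CL].

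In this paper we determine the number of states exactly. The finite horizon problem is P-complete with *two states and two decisions*, even if all numbers are in unary (Theorem 1). If we allow only the numbers used in [PT], namely probabilities 0, 1/2, 1 and costs 0, 1, then the problem is P-complete with three states (Theorem 2) and in NC with two (Theorem 5). These results concern nonstationary processes. With binary data and many decisions, two states suffice even for stationary processes (Theorem 3).

For an infinite horizon, a fixed number of states leaves only polynomially many stationary policies, and these can be tried in parallel. We therefore restrict the transition graph instead, and show that all three problems are P-complete on planar graphs of treewidth at most three (Theorem 4). Lastly, we show that the parallel algorithm of [PT] for stationary deterministic processes over a finite horizon cannot be extended to allow even one random decision, unless NC = P (Theorem 6). All our lower bounds concern exact solution, and the gaps in cost are exponentially small. We leave the case of treewidth two open.

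Our starting point is the theorem of Karloff and Ruzzo [KR] that the superincreasing knapsack problem is P-complete. The new step is a two-state process in which the difference of the two optimal costs runs the greedy knapsack algorithm, while their average equals the *square* of the current remainder plus a known constant. Thus no unknown offset accumulates. The connection between repeated folding and quadratic functions has been used before, for purposes of approximation, in [BN] and [Ya].

Section 2 contains the definitions. In §3 we treat processes with few states or small treewidth, and in §4 processes with a single coin.

## 2. Definitions.

*Complexity.* We refer to [GHR] for P, NC and P-completeness. Our P-hardness reductions use logarithmic space, and our EXPTIME-hardness reduction uses polynomial time. We use the fact that iterated sums, iterated products, and quotients of binary integers can be computed in logarithmic space [CDL, HAB]. A rational number is *in unary* if both its numerator and its denominator are.

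A *NOR circuit* has gates $1,\dots,m$, each with at most two inputs among the earlier gates. The value $g_k$ of gate $k$ is 1 if none of its inputs has value 1, and is 0 otherwise. Deciding whether $g_m=1$ is P-complete [GHR]. We write $O(k)$ for the set of gates that have $k$ as an input. By convention, $O(m)=\{m+1\}$.

*Markov Decision Processes.* A process has a finite set of states, an initial state, and a finite set of decisions at each state. We number the stages backwards, so that $t$ decisions remain at stage $t$. Decision $i$ at state $s$ and stage $t$ costs $c(s,i,t)$, and leads to $s'$ with probability $p(s,s',i,t)$. All data are rational. The optimal expected costs satisfy $V_0=0$ and

$$V_t(s)=\min_i\Big\{c(s,i,t)+\sum_{s'}p(s,s',i,t)V_{t-1}(s')\Big\}.\tag{1}$$

The *finite horizon problem* asks whether $V_T$ at the initial state is at most a given bound.

A process is *stationary* if $c$ and $p$ do not depend on $t$. Its horizon $T$ is in unary unless we say otherwise. For stationary processes we also consider the *discounted* and *average cost* problems. These ask the same question about the optimal infinite horizon cost with discount factor $\beta\in(0,1)$, and about the optimal long-run cost per stage. All three problems are in P (see [PT]), so only hardness needs proof. The *transition graph* of a stationary process is the undirected graph that joins two distinct states if some decision leads from one to the other with positive probability.

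It is sometimes convenient to prescribe *terminal costs* $V_0=h$ in a stationary process. They can be removed by replacing $c(s,i)$ with

$$c(s,i)+\sum_{s'}p(s,s',i)h(s')-h(s).$$

By (1), this replaces each $V_t$ with $V_t-h$. It changes neither the transition probabilities nor the optimal decisions.

## 3. P-completeness and a parallel algorithm.

Our main result is the following.

**THEOREM 1.** *The finite horizon problem is P-complete for nonstationary processes with two states and at most two decisions per state, even if all probabilities, all costs, and the bound are in unary.*

PROOF. We first turn a NOR circuit into a numerical recurrence. We then simulate the recurrence by a process with binary data, and finally make the numbers small.

*The recurrence.* This step is a rescaled form of the reduction to the superincreasing knapsack problem [KR]. Given a circuit with $m$ gates, put $n=2m$ and $r_k=4^{-k}$. For $k=1,\dots,m$ define

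$$a_{2k-1}=\frac52\Big(2\cdot16^{-k}+\sum_{l\in O(k)}16^{-l}\Big),\qquad a_{2k}=\frac52\cdot16^{-k},$$

and let

$$W=\frac52\Big(\sum_{k=1}^m2\cdot16^{-k}+16^{-m-1}\Big).$$

Suppose that we take $a_{2k-1}$ with multiplicity $u_k\in\{0,1\}$ and $a_{2k}$ with multiplicity $b_k\in\{0,1\}$. After the factor $5/2$ is removed, no carries occur in base 16. The sum is therefore $W$ iff $u_m=1$ and

$$2u_k+b_k+\sum_{i:\,k\in O(i)}u_i=2\qquad(k=1,\dots,m).$$

The last sum is 0, 1 or 2. So the $k$th equation can be satisfied by a choice of $b_k$ iff $u_k$ is the NOR of the $u_i$ that occur in it. Hence $W$ is a subset sum of $a_1,\dots,a_n$ iff $g_m=1$.

From the definitions,

$$\tfrac5{16}\,r_{k-1}\le a_k\le\tfrac58\,r_{k-1},\qquad\text{and so}\qquad\sum_{i>k}a_i\le\tfrac5{24}\,r_{k-1}<a_k.\tag{2}$$

Now put

$$x_0=2W-\sum_{k=1}^n a_k,\qquad x_k=|x_{k-1}|-a_k\quad(k=1,\dots,n).$$

Then $W$ is a subset sum iff $x_0$ has the form $\sum_k\pm a_k$. If $x_n=0$, unwinding the recurrence shows that $x_0$ has this form. Conversely, if $x_{k-1}=\sum_{i\ge k}\pm a_i$, then by (2) its sign is that of its first term, so that $x_k$ has the form $\sum_{i>k}\pm a_i$. We conclude that $x_n=0$ *iff* $g_m=1$.

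Both $2W$ and $\sum a_k$ lie in $(0,1)$, so $|x_k|<1$ for all $k$. All these numbers are multiples of $2^{-4m-5}$. Thus $x_n^2$ is either 0 or at least $\delta=2^{-8m-10}$.

*The process.* Call the states 0 and 1, the former being initial. We view (1) as a program acting on two registers $(v_0,v_1)$, which hold $(V_t(0),V_t(1))$ and are initially zero. We use three instructions:

$$\begin{aligned}
\mathrm{pay}(c_0,c_1):&\quad(v_0,v_1)\leftarrow(v_0+c_0,\ v_1+c_1),\\
\mathrm{fold}:&\quad(v_0,v_1)\leftarrow\big(\tfrac12(v_0+v_1),\ \min(v_0,v_1)\big),\\
\mathrm{mix}(p):&\quad(v_0,v_1)\leftarrow\big(v_0+p(v_1-v_0),\ v_0+(p+\tfrac12)(v_1-v_0)\big).
\end{aligned}$$

Each is one stage of a process. In pay, the state does not change. In fold, state 0 tosses a fair coin, while state 1 chooses the next state. In mix, which is defined for $0\le p\le\frac12$, the two states move to state 1 with probabilities $p$ and $p+\frac12$.

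Let $p_k=a_k/r_{k-1}-\frac14$. By (2), $p_k\in[\frac1{16},\frac38]$. Our program $\Pi$ is the following.

1. Execute $\mathrm{pay}\big((x_0+1)^2,\ (x_0-1)^2\big)$.
2. For $k=1,\dots,n$, execute fold, then $\mathrm{mix}(p_k)$, then $\mathrm{pay}\big(1+a_k(a_k-2r_k),\ 1+a_k(a_k+2r_k)\big)$.
3. Execute fold.

All its costs are dyadic numbers in $[0,4)$.

Let $\varphi(x,e)=x^2-2ex$. This function is affine in $e$, and satisfies

$$\varphi(y,a+e)+a(a+2e)=\varphi(y-a,e).\tag{3}$$

We claim that after $k$ rounds of line 2,

$$v_0=\varphi(x_k,-r_k)+k+1,\qquad v_1=\varphi(x_k,r_k)+k+1.\tag{4}$$

Line 1 establishes this for $k=0$. Assume it for $k-1$, and put $y=|x_{k-1}|$. We omit the common term $k$, which all instructions preserve. The fold produces $\varphi(y,0)$ and $\varphi(y,r_{k-1})$. Since $\varphi$ is affine in $e$, the mix then produces $\varphi(y,a_k-r_k)$ and $\varphi(y,a_k+r_k)$. By (3), the pay instruction gives (4).

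Line 3 now leaves

$$v_0=x_n^2+n+1.\tag{5}$$

The optimal cost is therefore at most $n+1$ iff $g_m=1$. This proves the theorem for binary data.

*Making the numbers small.* Subtract $\delta/2$ from both costs in line 1. The optimal cost is then $n+1-\delta/2$ if $g_m=1$, and at least $n+1+\delta/2$ otherwise. It is enough to reproduce it with an error smaller than $\delta/2$.

Let $M=9m+15$, let $q_1,\dots,q_M$ be the first $M$ primes, and let $Q$ be their product. For a dyadic number $\xi$ put $\xi'=\lfloor Q\xi\rfloor/Q$, so that $|\xi-\xi'|\le2^{-M}$. By the Chinese remainder theorem,

$$\xi'=z+\sum_{i=1}^M\frac{d_i}{q_i},\qquad 0\le d_i<q_i,\qquad \xi'-M<z\le\xi',\tag{6}$$

with integers $z$ and $d_i$. Here $d_i$ is determined by $d_iQ/q_i\equiv\lfloor Q\xi\rfloor\pmod{q_i}$. These integers can be computed in logarithmic space.

We replace each pay instruction by $M+1$ pay instructions, which charge at each state the terms of (6) for the cost of that state.

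To replace $\mathrm{mix}(p)$, apply (6) to $\xi=16Mp\in[M,6M]$. Then $\xi'\in[M,6M]$, and so $0\le z\le6M$. Hence $\xi'$ is a sum of $8M$ numbers $\theta\in[0,1]$: the $M$ fractions $d_i/q_i$, then $z$ ones, and then zeros. In terms of the registers before the instruction, let

$$v(e)=v_0+\frac{e}{16M}(v_1-v_0).$$

The registers start as $(v(0),v(16M))$. Suppose that they currently hold $(v(e),v(e+L))$. Consider a stage of zero cost in which the two states move to state 1 with probabilities

$$\frac{\theta}{L}\qquad\text{and}\qquad\frac{\theta+L-1}{L}.$$

It produces $(v(e+\theta),\,v(e+\theta+L-1))$. We use one such stage for each of the $8M$ numbers $\theta$, with $L=16M,16M-1,\dots,8M+1$. The outcome is $(v(\xi'),v(\xi'+8M))$. This is exactly $\mathrm{mix}(p')$, where $p'=\xi'/(16M)$ and $|p-p'|\le2^{-M}$.

All instructions are nonexpansive in the maximum norm. The final error is therefore at most the sum of the errors made by the replacements when applied to the registers of the exact program. Before each mix in that program, $|v_1-v_0|=2r_{k-1}|x_{k-1}|\le2$. So each of the $4m+1$ replacements contributes at most $2\cdot2^{-M}$, and the total is at most $(8m+2)2^{-M}<\delta/2$.

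The new process has $O(m^2)$ stages. All its numerators and denominators, as well as the bound $n+1$, are polynomially bounded in $m$. ■

Neither parameter in Theorem 1 can be lowered unless NC = P. With one state the optimal cost is a sum of minima, and with one decision per state it is obtained from a product of matrices.

*Fair coins and unit costs.* One more state lets us work with a fixed set of numbers.

**THEOREM 2.** *The finite horizon problem is P-complete for nonstationary processes with three states, at most two decisions per state, probabilities in $\{0,\frac12,1\}$, and costs in $\{0,1\}$.*

PROOF. We now have three registers $v_0,v_1,w$. Call an instruction *simple* if it has one of the forms

$$u\leftarrow c+\tfrac12(u'+u''),\qquad u\leftarrow\min(u',u''),$$

where $c\in\{0,1\}$ and $u,u',u''$ are registers, not necessarily distinct. Copying a register and adding 1 to it are special cases. A simple instruction is a stage of the permitted kind, in which the two states other than $u$ stay put at no cost. By (5), it suffices to express $\Pi$ by simple instructions. We use the familiar simulation of dyadic probabilities by fair coins (see, e.g., [ZP]).

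For fold, execute $w\leftarrow\min(v_0,v_1)$, then $v_0\leftarrow\frac12(v_0+v_1)$, then $v_1\leftarrow w$.

For $\mathrm{mix}(p)$, write $2p=\sum_{i=1}^\ell b_i2^{-i}$ with bits $b_i$; this is possible since $2p\le\frac34$. Set $w\leftarrow v_0$, and execute $w\leftarrow\frac12(w+v_{b_i})$ for $i=\ell,\dots,1$. Now $w=v_0+2p(v_1-v_0)$. Finish with $v_0\leftarrow\frac12(v_0+w)$ and $v_1\leftarrow\frac12(v_1+w)$.

For pay, suppose that $z+\sum_{i=1}^\ell b_i2^{-i}$ is to be added to $v_j$, where $z\in\{0,1,2,3\}$. Set $w\leftarrow v_j$. For $i=\ell,\dots,1$, execute $w\leftarrow b_i+w$ and then $w\leftarrow\frac12(w+v_j)$. Copy $w$ to $v_j$, and add 1 to it $z$ times.

In all cases $\ell=O(m)$. ■

*The stationary case.* In Theorem 1 the stage number tells the process which gate to evaluate. In a stationary process, the decisions meant for all gates are available at all times. We separate their scales so that only the right one is worth using.

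**THEOREM 3.** *The finite horizon problem is P-complete for stationary processes with two states, when the number of decisions is unrestricted, the data are in binary, and the horizon is in unary.*

PROOF. Given a NOR circuit, let $w_k=64^{-k^2}$ for $k\ge0$. In this proof we put $r_k=w_k/8$ and, for $k=0,\dots,m$,

$$x_k=\sum_{l=k+1}^{m+1}w_l\Big(1+\big|\{i\le k:\ l\in O(i),\ g_i=1\}\big|\Big).$$

Thus $0<x_k\le4w_{k+1}\le w_k/16$, and $x_0$ does not depend on the values of the gates. For $l=1,\dots,m$ let

$$\mu_{l,1}=w_l-\sum_{i\in O(l)}w_i,\qquad\mu_{l,2}=2w_l,\qquad\mu_{l,3}=3w_l.$$

Let $j_k$ be one plus the number of inputs of gate $k$ that have value 1. Since $g_k=1$ iff $j_k=1$, we have

$$x_k=x_{k-1}-\mu_{k,j_k},\qquad j_kw_k\le x_{k-1}\le\big(j_k+\tfrac1{16}\big)w_k.\tag{7}$$

The states are $\sigma=\pm1$. The decisions are the pairs $(l,j)$ with $1\le l\le m$ and $1\le j\le3$. For decision $(l,j)$ at state $\sigma$, put $\nu=\mu_{l,j}+\sigma r_l$, and note that

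$$|\nu-jw_l|\le\tfrac3{16}w_l.\tag{8}$$

This decision costs $\nu^2-r_l^2$, which is positive. Its two transition probabilities are chosen so that the next state has expectation $\nu/r_{l-1}$. This is possible because $0<\nu/r_{l-1}\le32w_l/w_{l-1}\le\frac12$. The terminal costs are $\varphi(x_0,\sigma r_0)$, with $\varphi$ as before.

We claim that $V_k(\sigma)=\varphi(x_k,\sigma r_k)$ for $k\le m$. Assume this for $k-1$, and write $x=x_{k-1}$. At stage $k$ the expected total cost of decision $(l,j)$ is

$$J=\nu^2-r_l^2+x^2-2\nu x\,\frac{r_{k-1}}{r_{l-1}}.$$

There are three cases.

(a) If $(l,j)=(k,j_k)$, then by (7), $J=(x_k-\sigma r_k)^2-r_k^2=\varphi(x_k,\sigma r_k)$. This is at most $(3w_k/16)^2$.

(b) Let $(l,j)$ be any other decision with $l\le k$. Since $r_{k-1}\le r_{l-1}$ and $\nu x>0$, we have $J\ge(x-\nu)^2-r_l^2$. Moreover, $|x-\nu|\ge\frac34w_l$. For $l=k$ this follows from (7) and (8), and for $l<k$ from (8) and $x\le w_l/16$. Hence $J\ge\frac{35}{64}w_l^2>w_k^2/2$.

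(c) Let $l>k$. The ratios $w_l/w_{l-1}$ decrease with $l$, so

$$\nu\,\frac{r_{k-1}}{r_{l-1}}\le\frac{4w_{k-1}w_{k+1}}{w_k}=\frac{w_k}{1024}.$$

Since $x\ge w_k$, we get $J\ge x(x-w_k/512)>w_k^2/2$.

The minimum is thus attained in case (a), which proves the claim.

Finally, $x_m=(1+g_m)w_{m+1}$, and $\varphi(x,r_m)$ is strictly decreasing for $x\le r_m$. Since $2w_{m+1}<r_m$, we have $V_m(1)\le\varphi(2w_{m+1},r_m)$ iff $g_m=1$. The terminal costs are removed as in §2. All numbers have $O(m^2)$ bits. ■

*The three criteria on narrow graphs.* We next unroll the program of Theorem 2 into a stationary process.

**THEOREM 4.** *The finite horizon problem, the discounted problem (for any fixed rational $\beta\in(0,1)$), and the average cost problem are P-complete for stationary processes whose transition graph is planar and has treewidth at most three. This holds with at most two decisions per state, probabilities in $\{0,\frac12,1\}$, and costs in $\{0,1\}$, the bound being in binary.*

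PROOF. We convert the program of simple instructions into an acyclic circuit. Its sources are labeled 0 or 1, and each gate takes the minimum or the average of two inputs, which may coincide. The constant $2^{-t}$ is computed by a tree that averages a 1 with a fresh 0 a total of $t$ times.

After $t$ instructions there will be three *current* nodes, whose values are $2^{-t}$ times the registers. Initially these are three sources labeled 0. Suppose that the next instruction assigns to register $u$ and has cost $c$, with $c=0$ for a minimum. We add a gate for its average or minimum, and make it the current node of $u$. Then we replace each of the three current nodes in turn by its average with a constant, computed by a fresh tree. The constant is $2^{-t}c$ for $u$, and 0 for the other two registers. This restores the invariant. If the program has $t$ instructions in all, the last current node of $v_0$ has value

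$$\gamma=2^{-t}(x_n^2+n+1),$$

with $x_n$ as in (5). We call this node the output.

Ignore the constant trees for the moment. Each new gate is adjacent only to current nodes when it is added, and it replaces one of them. Draw the three initial nodes as a triangle. Place each new gate inside a face bounded by the three current nodes, and join it to all three. The new current nodes again bound a face. The resulting graph is a planar 3-tree containing our graph. Attaching the constant trees preserves planarity and treewidth at most three, and so does subdividing edges.

Give the sources level 0, and give each gate its position in a topological order as its level. Subdivide the edges by copying gates, so that each edge joins consecutive levels. All paths from the output to a source now have the same length $L$.

As in [PT], the nodes become states, with the output as initial state. A minimum gate chooses one of its inputs, an average gate tosses a coin, and a copying gate moves to its input, all at no cost. A source is absorbing, and its cost per stage is its label. The least probability of absorption in a source labeled 1 is $\gamma$. The optimal cost is therefore $\gamma$ for the horizon $L+1$, it is $\gamma\beta^L/(1-\beta)$ in the discounted problem, and it is $\gamma$ in the average cost problem. Since $\gamma\le2^{-t}(n+1)$ iff $g_m=1$, all three problems are P-hard. ■

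*Two states and a fixed denominator.* We now show that the third state in Theorem 2 is necessary, unless NC = P. Fix an integer $D\ge2$. Consider a two-state process whose probabilities are multiples of $1/D$, and whose costs are integers in unary. We shall use doubling over time, as [PT] do for deterministic processes, but with piecewise affine functions in place of matrices. The main point is that these functions have few pieces.

Let $z_t=D!\,(V_t(1)-V_t(0))$, and let

$$m_{t,s}(z)=\min_i\{D!\,c(s,i,t)+p(s,1,i,t)\,z\}.$$

By (1),

$$D!\,(V_t(s)-V_{t-1}(0))=m_{t,s}(z_{t-1}).\tag{9}$$

Hence $z_0=0$ and $z_t=f_t(z_{t-1})$, where $f_t=m_{t,1}-m_{t,0}$.

Two nonparallel lines in the definition of $m_{t,s}$ meet at an integer value of $z$. Thus $f_t$ is continuous, and between consecutive integers it has the form $\alpha z+b$, where $b$ is an integer and $\alpha\in[-1,1]$ is a multiple of $1/D$. Also $|f_t(z)|\le|z|+C$ for a polynomially bounded positive integer $C$. Put $I_t=[-C(t+1),C(t+1)]$. For $t<t'$, the function $F_{t,t'}=f_{t'}\circ\dots\circ f_{t+1}$ maps $I_t$ into $I_{t'}$.

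We claim that $F_{t,t'}$ has polynomially many affine pieces on $I_t$. Start with an interval between consecutive integers, and apply the maps one at a time. Whenever the image of an interval has an integer in its interior, split the interval at the preimage of that integer. There is at most one such integer, since images have length at most 1. After the split, the next map is affine on the image of each part. We obtain a binary tree of splits, and $F_{t,t'}$ is affine on each leaf.

Follow one branch of this tree. Call a step *contracting* if the slope used in it satisfies $|\alpha|<1$, and therefore $|\alpha|\le1-1/D$. Suppose that two consecutive splits on the branch occur after $\ell$ and $\ell'$ contracting steps, respectively.

Just after the first split, one endpoint of the image is an integer. A step of slope $\pm1$ does not increase the denominator of this endpoint, and a contracting step introduces at most one factor $D$. At the second split the endpoint is therefore a multiple of $D^{-(\ell'-\ell)}$. It differs from the integer in the interior of the image, so the image is longer than $D^{-(\ell'-\ell)}$. On the other hand, the image has length at most $(1-1/D)^{\ell'}\le e^{-\ell'/D}$. It follows that

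$$\ell'-\ell>\frac{\ell'}{D\ln D}.$$

In particular, $\ell'\ge1$ and $\ell'>(1+1/(D\ln D))\,\ell$. As $\ell'\le T$, a branch has $O(1+D\log D\log T)$ splits. For fixed $D$ the tree thus has polynomially many leaves. Since $I_t$ has polynomial length, the claim follows.

Represent $F_{t,t'}$ by the ordered list of its maximal affine pieces. We keep their coefficients over the denominator $D^{t'-t}$, and compute the breakpoints as intersections of consecutive lines. All numbers then have polynomially many bits. To compose two such functions, consider in parallel all pairs of pieces, one from each. For each pair, compute the composite line and the interval on which the pair applies. Discard the intervals with empty interior, sort the rest, and merge neighbors that have the same line. These operations are in NC.

In $\lceil\log_2T\rceil$ rounds of composition we obtain every $F_{0,t}$, and hence every $z_t=F_{0,t}(0)$. By (9), we get $V_T(0)$ by summing the numbers $m_{t,0}(z_{t-1})/D!$, and then $V_T(1)=V_T(0)+z_T/D!$.

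**THEOREM 5.** *For each fixed $D$, the finite horizon problem is in NC for nonstationary two-state processes whose probabilities are multiples of $1/D$ and whose costs are integers in unary.* ■

By scaling the costs, this covers two-state processes whose data come from any fixed finite set of rationals.

## 4. The problem with a single coin.

We say that a stationary process has a *single coin* if one of its states has just one decision, leading to two states with probability $\frac12$ each, and all other decisions are deterministic. The coin state may be visited many times, and the number of states is unrestricted. Without the coin, the finite horizon problem is in NC even for a binary horizon [PT, Theorem 5].

**THEOREM 6.** *For stationary processes with a single coin, the finite horizon problem with a unary horizon is P-complete. With a binary horizon, deciding whether a given first decision is optimal is EXPTIME-complete.*

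PROOF. Both upper bounds follow from (1). For hardness we start from a stationary process $\mathcal M$ that has only terminal costs, all of them 0 or 1. Write $U_T$ for its optimal costs. We use two known facts.

(i) Deciding whether $U_T(s)=0$, for $T$ in unary, is P-hard. This is the reduction of [PT, Theorem 1], with the inputs made absorbing and with terminal cost 1 on the false inputs.

(ii) Deciding whether $U_T(s')\le U_T(s)$, for $T$ in binary, is EXPTIME-hard. Indeed, it is EXPTIME-hard to decide whether a given first decision at $s$ maximizes the probability of being at a target state after exactly $T$ steps [BKN, Proposition 6 and Theorems 4, 5, 7]. Put terminal cost 1 outside the target, and let $s'$ be a new state that has only the given decision.

*A normal form.* A *network* has nodes $0,\dots,N-1$ and initial values $y_0(v)\in\{0,1\}$. Each node $v$ has two nonempty sets $L_v,R_v$ of nodes other than $v$. The values evolve by

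$$y_{k+1}(v)=\tfrac12\min_{u\in L_v}y_k(u)+\tfrac12\min_{u\in R_v}y_k(u),$$

and so remain in $[0,1]$.

Add to $\mathcal M$ an absorbing state of value 0, and let $Q$ be a common denominator of the probabilities. The map from $U_{t-1}$ to $QU_t$ is computed by a layered circuit of polynomial size and of some depth $\ell\ge2$, in which each gate is a sum of two minima of nodes in the preceding layer. Integer multiples are formed by repeated doubling. A copy or a plain minimum is formed by adding the value 0, which is carried through all layers.

Halve every gate, and identify the last layer with the first. Take the terminal costs as initial values on this layer, and 0 elsewhere. We obtain a network in which

$$y_{\ell T}(s)=(Q2^{-\ell})^T\,U_T(s).\tag{10}$$

*The construction.* The coin will serve the nodes at different times. Put $\pi(v)=3(v+2Nv^2)$. The sum $\pi(u)+\pi(v)$ determines $u+v$ and $u^2+v^2$, and hence the unordered pair $\{u,v\}$. This is the usual construction of a Sidon set from squares [ET]. Let $H=2\max_v\pi(v)+6$, which is a multiple of 3.

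Call the times $\tau(k,v)=kH-\pi(v)$, for $k\ge0$, *storage times*. Let $\kappa_t=-6$ if $t\equiv-\pi(v)\pmod H$ for some $v$, and let $\kappa_t=5$ otherwise. Define the delays

$$d(u,v)=H-\pi(v)+\pi(u)-2.$$

They lie between 4 and $2H$, and are congruent to 1 modulo 3. Let $\Delta_L$ be the set of all $d(u,v)$ with $u\in L_v$, and define $\Delta_R$ likewise.

The new process has states $A$, $B$, $E_0,\dots,E_{2H}$ and $C_0,\dots,C_{H-1}$. Costs not mentioned below are zero.

- State $E_0$ tosses the coin, and moves to $A$ or $B$.
- For $i>0$, state $E_i$ moves to $E_{i-1}$. Each $C_i$ moves to $C_{(i+1)\bmod H}$.
- From $A$ we may move to $E_0$ at cost 2, or to any $E_{d-2}$ with $d\in\Delta_L$ at cost 4.
- From $B$ we may move to $C_2$ at cost 0, or to any $E_{d-2}$ with $d\in\Delta_R$ at cost 4.

The terminal cost is $\kappa_i$ at $C_i$, it is $y_0(v)$ at $E_{\pi(v)}$, and it is 3 at every other state.

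Write $\rho_t=V_t(E_0)$ for $t\ge0$, and $\rho_{-i}=V_0(E_i)$. Then $V_t(E_i)=\rho_{t-i}$. We have $\rho_1=3$ and, for $t\ge2$,

$$\rho_t=\tfrac12\min\Big\{2+\rho_{t-2},\ 4+\min_{d\in\Delta_L}\rho_{t-d}\Big\}+\tfrac12\min\Big\{\kappa_t,\ 4+\min_{d\in\Delta_R}\rho_{t-d}\Big\}.\tag{11}$$

*Correctness.* We claim that $\rho_{\tau(k,v)}=2^{-k}y_k(v)$, and that $\rho_t\ge3$ whenever $t$ is not a storage time. This holds for $t\le1$. Let $t\ge2$, and assume the claim for all earlier times. In particular, all earlier values are nonnegative.

If $t$ is not a storage time, the two minima in (11) are at least 2 and 4, respectively. Hence $\rho_t\ge3$.

Otherwise $t=\tau(k+1,v)$ for some $k\ge0$. Consider first the time $t'=t-2\ge4$. For $u'\in L_{v'}\cup R_{v'}$ we have

$$t'-d(u',v')=kH-\pi(v)+\pi(v')-\pi(u').$$

If this is a storage time of a node $u$, then $\pi(v)+\pi(u')\equiv\pi(v')+\pi(u)\pmod H$. Both sides lie in $[0,H)$, so they are equal, and $\{v,u'\}=\{v',u\}$. Since $u'\ne v'$, we must have $v'=v$, and the time in question is $\tau(k,u')$.

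Thus the storage times reached from $t'$ through $\Delta_L$ are exactly the $\tau(k,u)$ with $u\in L_v$, and likewise for $\Delta_R$ and $R_v$. The corresponding terms of (11) at time $t'$ are at most 5. All other terms are at least 5, since neither $t'$ nor $t'-2$ is divisible by 3. Consequently,

$$\rho_{t'}=4+2^{-k}y_{k+1}(v).$$

Now apply (11) at time $t$. No time $t-d$ is divisible by 3, so every term $4+\rho_{t-d}$ is at least 7. On the other hand, $2+\rho_{t'}\le7$ and $\kappa_t=-6$. Therefore

$$\rho_t=\tfrac12\big(6+2^{-k}y_{k+1}(v)\big)-3=2^{-k-1}y_{k+1}(v),$$

and the claim is proved.

By the claim and (10), for every state $s$ of $\mathcal M$,

$$V_{\ell TH}(E_{\pi(s)})=(Q4^{-\ell})^T\,U_T(s).$$

The first assertion now follows from (i). For the second, use (ii), and add an initial state with two deterministic decisions of cost zero, leading to $E_{\pi(s')}$ and $E_{\pi(s)}$. With horizon $\ell TH+1$, the first of these is optimal iff $U_T(s')\le U_T(s)$. In both cases the terminal costs are removed as in §2, which adds no random decision. ■
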